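\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\title{Near-Optimal Regret in Quasi-Polynomial Time for Paired Predict-then-Optimize with Polynomial Models and Gaussian Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Best-in-class guarantees for decision-focused learning typically assume that a nonconvex loss has been minimized globally. We ask what regret can be computed. Suppose contexts are Gaussian in $\R^d$, rewards are bounded but otherwise arbitrary, and the model class consists of polynomials of any fixed degree. Let $\OPT$ be the regret of the best model. Given paired data, meaning the rewards of two actions at each context, we find a policy with regret $(1+\gamma)\OPT+\varepsilon$ in time $d^{\mathrm{poly}(\log(1/\varepsilon)/\gamma)}$, for any fixed number of actions. The policy need not lie in the model class. The result is new even for binary classification, where previous algorithms for polynomial threshold functions had error $\OPT^{1-c}$ or took time $d^{\mathrm{poly}(1/\varepsilon)}$. With one reward per context, from a uniformly random action, the bound gains a term proportional to the error of a pilot reward model. Under a subexponential Learning with Errors assumption that term cannot be removed, even with two actions, a quadratic model and $\OPT=0$.
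\end{abstract}

\section{Introduction}
In predict-then-optimize, a model scores each action in a context and the highest-scoring action is taken. When the model class is misspecified, the most accurate model need not make the best decisions, so one would like to train for regret directly. Tan and Frazier \cite{TF} study this problem when the reward is a black box with no known form. They propose a smoothed regret loss, the Empirical Soft Regret (ESR), and show that its global minimizer is asymptotically best in class when both of two actions are observed at every context. When only one action is observed, they build approximate pairs from nearest neighbors.

Two questions remain. First, the loss is nonconvex. Can any efficient procedure compete with the best model in a nonlinear class, with no model for the rewards? Second, do pairs matter? For example, an advertiser who randomizes between two ads sees only one outcome per user. Importance weighting still finds a nearly best policy from polynomially many users, provided computation is free.

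We answer both questions, at the scale of quasi-polynomial time, for polynomial models and Gaussian contexts. Write $\OPT$ for the regret of the best model, measured against the best action in each context. From paired data we compute a policy, possibly outside the class, with regret at most
\[
(1+\gamma)\,\OPT+\varepsilon\qquad\text{in time}\qquad d^{\,\mathrm{poly}(\log(1/\varepsilon)/\gamma)},
\]
for fixed degree and a fixed number of actions. From unpaired data, under a cryptographic assumption, reaching regret $d^{-4}$ takes time $2^{d^{\Omega(1)}}$, even when a quadratic model makes every decision correctly.

The positive result is our main contribution. It contains agnostic learning of polynomial threshold functions (PTFs) under the Gaussian. For that problem Diakonikolas, Kane, Kontonis, Liu and Zarifis \cite{DKKLZ} obtained error $O(\OPT^{1-c})+\varepsilon$ for each fixed $c>0$, and left $O(\OPT)$, and even $\widetilde O(\OPT)$, open. We obtain $(1+\gamma)\OPT$. Their question concerns polynomial time and allows corrupted features. Our algorithm takes quasi-polynomial time and allows arbitrary labels and costs.

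\S\ref{sec:related} discusses earlier work. \S\ref{sec:model} gives the model, \S\ref{sec:method} the method and \S\ref{sec:theory} the theorems. \S\ref{sec:conc} lists open problems. All proofs are in the appendix.

\section{Related Work}\label{sec:related}
Table~\ref{tab:rel} lists the closest guarantees.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Comparison class & Error, up to $+\varepsilon$ & Time\\
\midrule
Homogeneous halfspaces \cite{Daniely} & $(1+\gamma)\OPT$ & polynomial\\
PTFs of a few linear forms \cite{DKM} & $(1+\gamma)\OPT$ & quasi-polynomial\\
PTFs \cite{KKMS,Kane11} & $\OPT$ & $d^{\mathrm{poly}(1/\varepsilon)}$\\
PTFs \cite{DKKLZ} & $O(\OPT^{1-c})$ & polynomial\\
Functions of a few PTFs, arbitrary costs (here) & $(1+\gamma)\OPT$ & quasi-polynomial\\
\bottomrule
\end{tabular}
\caption{Gaussian inputs, with the degree, $\gamma$ and $c$ fixed.}\label{tab:rel}
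\end{table}

\subsection{Predict-then-optimize}
The SPO+ loss \cite{EG} is convex but carries no general best-in-class guarantee under misspecification. ESR \cite{TF} and perturbation-gradient losses \cite{HG} have such guarantees at a global minimizer. Hu et al.\ \cite{HKMW} give statistical bounds under partial feedback. Our guarantees include the cost of optimization.

\subsection{Agnostic Learning}
Localization gives a constant factor for halfspaces \cite{ABL} and then an approximation scheme \cite{Daniely}. Recent work gives approximation schemes for functions of several halfspaces under Gaussian \cite{DIKM} and log-concave \cite{DKM} inputs, and \cite{DIKM} also works with reweighted Gaussians, as we do. Those classes depend on a low-dimensional projection of the input. A general polynomial depends on all $d$ coordinates. Intersections of quadratic threshold functions are studied in \cite{DKMRT}.

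\subsection{Structure of Gaussian Polynomials}
Decompositions into pieces with small flattenings come from De and Servedio \cite{DS}; see also \cite{Kane17,DKKLZ}. We need the number of pieces to be polynomial in $\log(1/\varepsilon)$. For this we borrow from relative rank \cite{LZ} the idea that a piece need only be regular modulo pieces of lower degree. We also use Stein interpolation \cite{NP} and the principle that small contractions mean approximate independence \cite{NR}.

\subsection{Hardness Under Label Noise}
Unpaired data with $\OPT=0$ resembles Massart noise at rates up to $1/2$. Under that noise homogeneous Gaussian halfspaces can be learned with an exponent of $d$ that is logarithmic in $1/\varepsilon$ \cite{DKKTZ}, while statistical query lower bounds hold for linear rules with many classes \cite{DIKZ}. Our reduction uses the conversion of lattice samples into Gaussian samples from \cite{BRST,GVV}, applied to agnostic learning in \cite{DKR}. We randomize the frequency so that the optimal policy becomes exactly quadratic.

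\section{Model}\label{sec:model}
There are $K\ge2$ actions. A context $w\in\R^d$, $d\ge2$, comes with a reward vector $r\in[0,1]^K$ whose dependence on $w$ is arbitrary. In \cite{TF}, $K=2$ and $r_x=f(x,w)$. The regret of a policy $\pi$ is
\[
R(\pi)=\E\big[\max_x r_x-r_{\pi(w)}\big].
\]
Records are independent. A \emph{paired} record contains $w$, two distinct actions and both their rewards. An \emph{unpaired} record contains $w$, one action and its reward. Actions are drawn uniformly and independently of $(w,r)$.

Let $\Pi_{k,s}$ contain every policy that is determined by the signs of $s$ polynomials of degree at most $k$, and put $\OPT=\inf_{\pi\in\Pi_{k,s}}R(\pi)$. With $s=\binom K2$ this includes $\arg\max_x\hat f(x,w)$, with ties broken in a fixed order, for all polynomial models $\hat f$ of degree $k$ in $w$. Examples are factorization machines of any rank and fixed-depth networks of any width with polynomial activations. Classification is the case where $r$ indicates the label.

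Running time counts samples and real arithmetic operations. Gaussian sampling and singular value decomposition are primitives of polynomial cost. We do not track bit complexity. All time bounds also cover evaluating the returned policy.

\section{Methodology}\label{sec:method}
Consider two actions, and let $\delta$ be the difference of their rewards. ESR weights a sigmoid of the margin by $|\delta|$. We keep this weight and use the convex loss
\begin{equation}\label{eq:loss}
\Psi(F)=\E\big[|\delta|\,\phi(\sgn(\delta)F(w))\big],\qquad
\phi(u)=\begin{cases}1-u,&u\le0,\\ e^{-u},&u>0,\end{cases}
\end{equation}
which we decrease by smooth agnostic boosting \cite{DW,KK,Feldman}. Pairs are used at this point: they reveal $|\delta|$, so we can sample the contexts that currently matter. Their law $\nu$ may be highly irregular, but its density relative to the Gaussian is at most $e^\Lambda$, with $\Lambda$ logarithmic in $1/\varepsilon$. It remains to find a function slightly correlated with $\sgn\delta$ under $\nu$, given that $\sgn p$ is well correlated with it for an unknown polynomial $p$.

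Low-degree polynomials would suffice if $\sgn p(w)$ were stable under a little noise in $w$. But $\nu$ can lie within $e^{-\Lambda}$ of the unknown surface $p=0$. We restore stability by writing
\[
2^np(w)=\sum_i a_i(w)P_i(w),\qquad n=0,1,2,\dots
\]
The algorithm knows the polynomials $a_i$, which have moderate size wherever $|p|\le2^{-n}$, up to a set of small $\nu$-mass. It never learns the $P_i$, but they have bounded Gaussian norm and are therefore stable. Two operations take us from $n$ to $n+1$.

\emph{Division.} From unlabeled samples we compute a short list of polynomials that account for the departure of $\nu$ from the Gaussian. We divide the $P_i$ by them and move these factors into the $a_i$. What remains behaves as it would under the Gaussian, so it cannot cancel. This creates many new terms.

\emph{Compression.} We express the long vector $(a_i(w))_i$ in a moving frame of $\mathrm{poly}(\Lambda)$ nearly orthogonal polynomial vector fields, and move the frame into the $P_i$. This resets the number of terms, so the procedure can be repeated $O(\Lambda)$ times.

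The procedure needs only $\mathrm{poly}(\Lambda)$ bits of information about $p$, and we guess them.

\section{Theory}\label{sec:theory}
Let $\G=N(0,I_d)$. We make one assumption about the contexts.

\begin{assumption}\label{as:ctx}
The law of $w$ is at most $B\G$, as a measure, for a known $B\ge1$.
\end{assumption}

\begin{theorem}\label{thm:main}
For each $k$ there is $C_k$ such that the following holds. Let $\gamma,\varepsilon\in(0,1/2)$ and $\Lambda=Ks/\gamma+\log(B/\varepsilon)$. Under Assumption~\ref{as:ctx}, an algorithm using paired records and time $d^{\Lambda^{C_k}}$ returns, with probability at least $0.9$, a policy $\hat\pi$, not necessarily in $\Pi_{k,s}$, with
\[
R(\hat\pi)\le(1+\gamma)\OPT+\varepsilon .
\]
\end{theorem}

Taking $\gamma=\varepsilon$ shows that the exponent must be polynomial in $1/\gamma$ for statistical query algorithms \cite{DKPZ}. The theorem rests on the following structural result. Throughout,
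\[
w'=\sqrt{1-t^2}\,w+tg,\qquad g\sim\G\text{ independent of everything else}.
\]

\begin{theorem}\label{thm:label}
For each $k$ there is $C$ such that the following holds for $\Lambda\ge C$ and $t=\Lambda^{-C}$. Given samples from a probability measure $\nu\le e^\Lambda\G$, a randomized algorithm running in time $d^{\Lambda^C}$ outputs a map $\ell$ from $\R^d$ to an explicit set of size at most $\exp(\Lambda^C)$. For each nonzero polynomial $p$ of degree at most $k$, with probability at least $\exp(-\Lambda^C)$ there are polynomials $p_\ell$ such that
\[
\Prob_{w\sim\nu,\,g}\big(\sgn p(w)\ne\sgn p_{\ell(w)}(w')\big)\le1/\Lambda .
\]
\end{theorem}

For unpaired data, suppose we may query a fixed pilot model $\tilde f(x,w)\in[0,1]$, such as a nearest-neighbor rule built from a separate sample. Let $\kappa=\E\max_x|r_x-\tilde f(x,w)|$.

\begin{corollary}\label{cor:unpaired}
Theorem~\ref{thm:main} holds for unpaired records, with the conclusion
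\[
R(\hat\pi)\le(1+\gamma)\OPT+\gamma\kappa+\varepsilon .
\]
\end{corollary}

Our lower bound uses a subexponential form of Learning with Errors with a short secret \cite{Regev,ACPS}. It is a reduction, so it applies in the computational model in which the assumption is made.

\begin{assumption}\label{as:lwe}
For some $c\in(0,1/2)$ the following holds. Let $q$ be the least prime above $2^{d^c}$. Let the coordinates of a secret $v\in\mathbb Z^d$ and the errors $e_i$ be independent rounded $N(0,d^2)$ variables, and let $a_i$ be uniform in $\mathbb Z_q^d$. No algorithm running in time $2^{d^c/2}$ distinguishes samples $(a_i,\,a_i\cdot v+e_i\bmod q)$ from uniform samples with constant advantage.
\end{assumption}

\begin{theorem}\label{thm:hard}
Suppose Assumption~\ref{as:lwe} holds. Consider unpaired records from instances with $w\sim\G$, two actions, deterministic rewards, and $\OPT=0$ for $\Pi_{2,1}$.
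\begin{enumerate}
\item[(a)] No algorithm running in time $2^{d^c/3}$ attains regret at most $d^{-4}$ with probability $2/3$ on all these instances.
\item[(b)] For constants $A,\eta>0$, no algorithm running in time $\exp(\mathrm{polylog}(d/\varepsilon))$ attains regret at most $A\kappa^{1+\eta}+\varepsilon$ with probability $2/3$ for all these instances and all pilots.
\end{enumerate}
\end{theorem}

Thus the exponent of $\kappa$ in Corollary~\ref{cor:unpaired} is optimal under the assumption. On the instances in (a), no efficient way of manufacturing pairs can replace real ones.

\section{Conclusion and Future Work}\label{sec:conc}
With Gaussian contexts and paired data, nearly best-in-class regret can be computed in quasi-polynomial time for every fixed polynomial degree. Under Assumption~\ref{as:lwe} this fails without pairs.

Our exponent $C_k$ is large, and we do not propose the algorithm as a practical method. We leave open whether polynomial time is possible, whether the output can be kept in the model class, and whether log-concave contexts suffice.

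\appendix
\section{Proofs}
Constants $C$ depend only on $k$ and may change between occurrences. The parameters $\Lambda,H,N$ exceed a sufficiently large such constant. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ for the $L^2(\G)$ norm.

\subsection{Preliminaries}
A tensor of \emph{order} $j$ has $j$ input slots, each indexed by $[d]$, and possibly an output slot. It is \emph{scalar} if it has no output slot. Symmetry refers to the input slots. A \emph{flattening} is the matrix obtained by splitting the slots into two groups. We write $T\otimes_cT'$ for the contraction of $c$ input slots. The norm of a contraction is at most the operator norm of the corresponding flattening of one tensor times the norm of the other.

Let $I(T)$ be the Hermite polynomial with leading term $\langle T,w^{\otimes j}\rangle$. For symmetric tensors \cite{NP}, $\|I(T)\|^2=j!\,|T|^2$, $\partial_iI(T)=jI(T(e_i,\cdot))$, and
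\begin{equation}\label{eq:prod}
I(T)I(T')=\sum_c c!\binom jc\binom{j'}cI(T\otimes_cT').
\end{equation}
Let $F$ be a nonzero vector-valued polynomial of degree at most $D$. Hypercontractivity says $\|F\|_{L^H(\G)}\le H^{D/2}\|F\|$. Hence
\begin{equation}\label{eq:tail}
\G\big(|F|>eH^{D/2}\|F\|\big)\le e^{-H}.
\end{equation}
In particular, if $\nu\le e^\Lambda\G$ and $D\le C$, then $|F|\le\Lambda^C\|F\|$ outside $\nu$-mass $e^{-\Lambda}$. The Carbery--Wright inequality \cite{CW}, applied to $|F|^2$, gives
\begin{equation}\label{eq:cw}
\G(|F|\le\tau\|F\|)\le CD\tau^{1/D}.
\end{equation}
For $D\le k$ and $w\sim\G$, the Hermite expansion gives $\|F(w')-F(w)\|\le Ct\|F\|$.

A scalar tensor is \emph{$\rho$-regular} if every flattening into two nonempty groups has operator norm at most $\rho$. A tensor $h$ is \emph{$\eta$-free} of $T$ if every contraction of one or more input slots of $h$ with $T$ has norm at most $\eta$. For a symmetric scalar $T$ with $|T|\le1$, its \emph{$\theta$-factors} are the singular vectors of positive order of its flattenings with singular value above $\theta$. Here we allow one group to contain all the slots. There are at most $k/\theta^2$ factors, taking one side of each size.

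\begin{lemma}[Division]\label{lem:div}
Let $\U$ be a finite set of unit symmetric tensors of order at most $j$, all scalar or all with the same output space, and let $\theta\in(0,1)$. There is a linear map $0\preceq\Theta\preceq\mathrm{Id}$ on symmetric tensors of order $j$ of the same kind such that
\[
I(T)=I(\Theta T)+\sum_{U\in\U}I(c_U)I(U)+E .
\]
Here $c_U$ is scalar of order $j-\operatorname{ord}U$, $|c_U|\le|T|/\theta$, $\deg E<j$, and $\|E\|\le C|\U||T|/\theta$. The full contractions of the $U\in\U$ against $\Theta T$ have joint norm at most $\theta|T|$. In the scalar case, if $\U$ contains the $\theta$-factors of $T_0$ of order at most $j$, then $\Theta T$ is $2\theta|T|$-free of $T_0$.
\end{lemma}
\begin{proof}
Let $W(c)=\sum_U\Sym(U\otimes c_U)$. Then $W^*$ lists the full contractions. Put $\Theta=(\mathrm{Id}+WW^*/\theta^2)^{-1}$ and $c=W^*\Theta T/\theta^2$. We have $T=\Theta T+Wc$, and $W^*\Theta$ has operator norm at most $\theta$. Now apply \eqref{eq:prod}. For the last claim, split a flattening of $T_0$ at singular value $\theta$. Each part contributes at most $\theta|T|$.
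\end{proof}
We call the members of $\U$ \emph{divisors}. With scalar divisors, $\Theta$ acts on each output coordinate separately.

\subsection{Compression}
The number of terms in the next lemma depends on neither $d$ nor $M$.

\begin{lemma}\label{lem:frame}
Let $A:\R^d\to\R^M$ be a polynomial of degree at most $D\le k$ with $\|A\|\le e^H$. In time $(dMH)^C$ one can compute at most $H^C$ scalar polynomials $b_l$ and unit symmetric tensors $v_l$ with output space $\R^M$ such that $\deg b_l+\operatorname{ord}v_l\le D$ and
\[
A=\sum_lb_lI(v_l)+E,\qquad\|E\|\le e^{-H}.
\]
Outside Gaussian measure $e^{-H}$ we have $|b(w)|\le2|A(w)-E(w)|$. Also $\|b\|\le C(\|A\|+1)$.
\end{lemma}
\begin{proof}
For each level $j\le D$ we maintain a tensor $\sum_lb_{jl}\otimes v_{jl}$, where $v_{jl}$ has order $j$ and $\deg b_{jl}\le D-j$. It represents $\sum_lb_{jl}I(v_{jl})$. Initially level $j$ holds the degree-$j$ Hermite part of $A$, with a constant coefficient. We always keep each level in singular value form, so the $v_{jl}$ are orthonormal and the $b_{jl}$ are orthogonal. Terms with $\|b_{jl}\|<\theta:=e^{-2H}$ are discarded into $E$. Let $m_j$ be the bound on the number of level-$j$ terms defined below, and let $\eta_j=(Hm_j)^{-C_1}$ for a large constant $C_1$.

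\emph{Moves.} For level $j\ge1$, take as divisors all $v_{il}$ with $i<j$. For each $v_{jl}$ and each $0\le c<j$, add a top singular vector on the side consisting of the output slot and $c$ input slots. Let $\Theta_j$ be the map of Lemma~\ref{lem:div}. If $|\Theta_jv_{jl}|^2\le1-\eta_j^2$ for some $l$, we make a \emph{move}: divide every $v_{jl}$, leave $\Theta_jv_{jl}$ at level $j$, and add the other terms to the lower levels. The remainders are split into their Hermite parts. A move preserves the represented polynomial and the degree bounds. It does not raise the rank of level $j$, and raises the rank of each lower level by at most $2m_j$. We stop when no move is available.

\emph{Counting.} Put $n_D=0$ and $m_D=1$. If the levels above $j$ make at most $n_j$ moves in total, then $m_j:=m_{j+1}(1+2n_j)$ bounds the rank of level $j$. As long as all counts are below $e^H$, Lemma~\ref{lem:div} and downward induction give $\|b_{jl}\|\le e^{CH}$. Unless the rank drops, a move at level $j$ multiplies $\prod_l\|b_{jl}\|$ by
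\[
\det\big(\langle\Theta_jv_{jl},\Theta_jv_{jl'}\rangle\big)^{1/2}\le(1-\eta_j^2)^{1/2},
\]
by Hadamard's inequality. Between higher-level moves the rank drops at most $m_j$ times. Hence level $j$ makes at most $(n_j+1)(m_j+1)\,Cm_jH/\eta_j^2$ moves. Adding this to $n_j$ defines $n_{j-1}$. All counts are therefore at most $H^C<e^H$, and $\|E\|\le H^C\theta\le e^{-H}$.

\emph{The final state.} Since $0\preceq\Theta_j\preceq\mathrm{Id}$, we have $|v_{jl}-\Theta_jv_{jl}|^2\le1-|\Theta_jv_{jl}|^2\le\eta_j^2$. The top singular vectors above were divisors, so each of those flattenings has operator norm at most $\eta_j+\theta\le2\eta_j$. By \eqref{eq:prod},
\[
\|I(v_{jl})\cdot I(v_{jl'})-j!\,\one\{l=l'\}\|\le C\eta_j,\qquad
\|I(\Theta_jv_{jl})\cdot I(v_{il'})\|\le C\eta_i\quad(i<j).
\]
In the second bound, contractions of fewer than $i$ input slots are controlled by the flattenings of $v_{il'}$, and the full contraction is at most $\theta$. Apply \eqref{eq:tail} at $2H$ to these polynomials and to the $I(v_{jl}-\Theta_jv_{jl})$. Outside measure $e^{-H}$, for all real vectors $\beta_j$, the vectors $Y_j=\sum_l\beta_{jl}I(v_{jl})(w)$ satisfy
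\[
\big||Y_j|^2-j!|\beta_j|^2\big|\le|\beta_j|^2/H,\qquad|Y_i\cdot Y_j|\le|\beta_i||\beta_j|/H\quad(i<j),
\]
because $m_j\le m_i$ and $C_1$ is large. Thus $|\sum_jY_j|\ge|\beta|/2$. Take $\beta=b(w)$. By hypercontractivity the exceptional set carries at most half of $\E|b|^2$, which gives the bound on $\|b\|$.
\end{proof}

\subsection{Finding the Divisors}
A \emph{chain} is a list $\W=(\W_1,\dots,\W_n)$ of orthonormal families of symmetric scalar tensors. Each family has a single positive order, and these orders sum to $j$. For $f$ of order $j$, let $f[\W]$ be the array $(\langle f,u_1\otimes\dots\otimes u_n\rangle)_{u_a\in\W_a}$.

\begin{lemma}\label{lem:chain}
Fix an exponent $A$, on which $C$ may depend here. Let $h$ have order $1\le j\le k$, output dimension at most $N$, and $|h|\le N$. There are at most $2^{k^2}$ chains such that:
\begin{enumerate}
\item[(i)] each nonempty family has $m\le N^C$ members, all $(Nm)^{-A}$-regular;
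\item[(ii)] if $h$ is $\eta$-free of a tensor $T$, all members are $N^C\eta$-free of $T$;
\item[(iii)] for every vector $\ell$ and symmetric scalar $f$ with $|\ell|,|f|\le N$,
\[
|\langle\ell\cdot h,f\rangle|\le1+|\ell\cdot h|\sum_{\W}\big(1+|f[\W]|\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
List the nonempty sets of input slots as $S_1,\dots,S_e$, in order of nondecreasing size. Put $\tau_e=N^{-4}$ and $\tau_{a-1}=\tau_a^{C_1}$, with $C_1$ large in terms of $A$. At step $a$, flatten the current tensor along $S_a$. Remove the piece $\sum_uu\otimes r_u$ with singular values above $\tau_a$, where the $u$ are orthonormal and occupy $S_a$. There are $m\le N^2/\tau_a^2$ of them.

We claim that after step $a$ the flattenings along $S_1,\dots,S_a$ have operator norm at most $2\tau_a$. Assume this for $a-1$. Each $u$ is a contraction of the current tensor with a tensor of norm at most $1/\tau_a$. All proper subsets of $S_a$ came earlier, so $u$ is $2\tau_{a-1}/\tau_a$-regular. Fix $b<a$. If $S_b$ is disjoint from $S_a$, the removal is a projection on one side of the $S_b$-flattening and cannot increase its norm. Otherwise $S_b$ splits $S_a$ properly. The $S_b$-flattening of $u\otimes r_u$ is then a Kronecker product involving a proper flattening of $u$, so the total change is at most $2mN\tau_{a-1}/\tau_a\le\tau_a$. This proves the claim. It also shows that each $u$ is $(Nm)^{-A-3}$-regular.

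The last flattening has rank at most $N$, so the final remainder has norm at most $N^{-7/2}$. Regard each removed piece as a tensor on its remaining input slots, with $u$ as an additional output index. Repeat the construction on it with $Nm$ in place of $N$. After at most $k$ rounds, $h$ is a sum of at most $2^{k^2}$ pieces and an error of norm at most $N^{-2}$. Each piece lies in the tensor product of the spans of its families. It comes from $h$ by orthogonal projections on input slots, so its contraction with $\ell$ has norm at most $|\ell\cdot h|$. Cauchy--Schwarz gives (iii) for these families, without the inner $1$.

Freeness passes to $u$ and $r_u$, which are contractions of the current tensor, at a cost $N^C$. It passes to $u\otimes r_u$ by first contracting $T$ with whichever factor it meets. There are boundedly many steps, so (ii) holds.

Finally we make the families symmetric. The map $\beta\mapsto\sum_u\beta_u\Sym u$ has norm at most one. Replace the family by the left singular vectors of this map with singular value at least $N^{-2}$. This costs a factor $\sqrt m N^2$ in regularity and freeness. Since $f$ is symmetric, the old value of $|f[\W]|$ exceeds the new one by at most $kN^{-2}|f|\le1$.
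\end{proof}

An \emph{$N$-system} is a probability law of $(\ell,w)$ in which $\ell$ takes at most $e^N$ values, and whose joint densities $q_\ell(w)$ relative to $\G$ are positive and smooth, with $q_\ell\le e^N$ and $|\sigma_\ell|\le N$ for $\sigma_\ell=\nabla\log q_\ell$. Hypercontractivity at exponent $N$ shows that polynomials of bounded degree satisfy
\begin{equation}\label{eq:mom}
(\E|F_\ell(w)|^n)^{1/n}\le N^C\max_\ell\|F_\ell\|\qquad(1\le n\le N).
\end{equation}

The factor $(C/\alpha)^{2k}$ in the next lemma does not depend on $N$ or $m$. This is what lets us iterate later.

\begin{lemma}\label{lem:step}
There is $A=A(k)$ with the following property. Take an $N$-system and orthonormal symmetric scalar tensors $u_1,\dots,u_m$ of order $1\le i\le k$. Suppose that, with $\rho=(Nm)^{-A}$, each $u_l$ is $\rho$-regular and $\E(\nabla I(u_l)\cdot\sigma_\ell)^2\le\rho^2$. Put $D_lF=\langle u_l,\nabla^iF\rangle/\sqrt{i!}$ and $DF=(D_lF)_l$. Let $F_\ell$ be vector-valued polynomials of degree at most $k$ with $\|F_\ell\|\le N$. Then for $\lambda\ge1$ and $1/N\le\alpha\le1$,
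\[
\Prob\big(|F_\ell(w)|\le\lambda,\ |DF_\ell(w)|>(C/\alpha)^{2k}\lambda\big)\le\alpha .
\]
\end{lemma}
\begin{proof}
We suppress $\ell$. Put $\xi_l=I(u_l)/\sqrt{i!}$ and $X_l=\nabla\xi_l/i$. In \eqref{eq:prod}, every contraction that leaves a slot of $u_l$ unused is small by regularity. Hence, for $J$ of degree at most $k$,
\begin{equation}\label{eq:der}
\|X_l\cdot\nabla J-D_lJ\|\le C\rho\|J\|,\qquad D_l\xi_{l'}=\one\{l=l'\}.
\end{equation}
Since $w\cdot X_l-\operatorname{div}X_l=\xi_l$, integration by parts gives
\begin{equation}\label{eq:stein}
\E[\xi_l\varphi]=\E[X_l\cdot\nabla\varphi+(X_l\cdot\sigma)\varphi]
\end{equation}
for smooth $\varphi$ with polynomially bounded derivatives. The $D_l$ commute and lower the degree. For $z\in\R^m$ define the finite sum over multi-indices
\[
G(w,z)=\sum_\beta\frac{(z-\xi(w))^\beta}{\beta!}D^\beta F(w).
\]
At $z=\xi(w)$ we have $G=F$ and $\nabla_zG=DF$. If $X_l\cdot\nabla$ acted exactly as $D_l$ on each $\xi_{l'}$ and $D^\beta F$, then $X_l\cdot\nabla_wG$ would telescope to zero. So by \eqref{eq:der} its coefficients in $z$ have norm at most $\rho(Nm)^C$.

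Fix $L\ge1$ and a smooth $\chi:\R\to[0,1]$ equal to one on $[0,1]$ and zero on $[4,\infty)$. Put
\[
\Phi(w,z)=\chi(|G|^2/\lambda^2)\,\big(1-\chi(4|\nabla_zG|^2/(L\lambda)^2)\big).
\]
The first two derivatives of this cutoff with respect to $(G,\nabla_zG)$ are bounded by an absolute constant. Let $z$ be an independent standard Gaussian, and let $z_\omega=\xi(w)\cos\omega+z\sin\omega$. Differentiate, and use \eqref{eq:stein} and Gaussian integration by parts in $z$. Writing $\partial_l$ for derivatives in the second argument,
\begin{align*}
\frac{d}{d\omega}\E\Phi(w,z_\omega)=-\sin\omega\sum_l\E\Big[&X_l\cdot\nabla_w\partial_l\Phi+(X_l\cdot\sigma)\partial_l\Phi\\
&+\cos\omega\sum_{l'}\big(X_l\cdot\nabla\xi_{l'}-\one\{l=l'\}\big)\partial_l\partial_{l'}\Phi\Big].
\end{align*}
By \eqref{eq:mom} and Cauchy--Schwarz, this is at most $\rho(Nm)^C\le\alpha/4$ in absolute value when $A$ is large. At $\omega=0$ the expectation bounds $\Prob(|F|\le\lambda,|DF|>L\lambda)$.

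At $\omega=\pi/2$, fix $w$ and take norms in $z$. If $\Phi\ne0$, then $G(w,\cdot)\not\equiv0$, and either $|\nabla_zG|\ge\sqrt L\|G\|$ or $|G|\le4\|G\|/\sqrt L$. By Markov's inequality and \eqref{eq:cw}, this has probability at most $k/L+CL^{-1/(2k)}$. Take $L=(C/\alpha)^{2k}$.
\end{proof}

\begin{proposition}\label{prop:core}
Let $\nu\le e^\Lambda\G$, $N\ge\Lambda^4$ and $1\le j\le k$. Let $a:\R^d\to\R^M$ be a known polynomial of degree at most $k$, with $M\le N$. In time $d^{N^C}$, with probability at least $1/2$, one can compute $\theta\ge N^{-C}$ and at most $N^C$ scalar divisors of positive order whose map $\Theta$ has the following property. Let $P:\R^d\to\R^M$ be any polynomial of degree at most $j$ with $\|P\|\le N$, and let $I(T)$ be its degree-$j$ Hermite part. Then for $\lambda\ge1$,
\[
\nu\big(|a(w)|\le N,\ |a(w)\cdot P(w)|\le\lambda,\ |a(w)\cdot\Theta T|>\Lambda^{C}\lambda\big)\le\Lambda^{-3}.
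\]
\end{proposition}
\begin{proof}
\emph{Smoothing.} Let $\ell$ be $a(w)$ rounded toward zero on a grid of mesh $t=N^{-C}$, and let $\ell=0$ when $|a(w)|>N$. By \eqref{eq:tail}, outside probability $2e^{-\Lambda}$, the condition $|a(w)|\le N$ implies
\begin{equation}\label{eq:round}
|a(w)\cdot P(w)-\ell\cdot P(w')|\le1,\qquad|(a(w)-\ell)\cdot T|\le1 .
\end{equation}
Mix the law of $(\ell,w')$ equally with the law of a uniform grid point of norm at most $N$ and an independent Gaussian. The densities $q_\ell$ of the mixture are Ornstein--Uhlenbeck smoothings of functions with values in $[e^{-N^2},e^\Lambda]$. Thus $\sigma_\ell(w)$ is $\sqrt{1-t^2}/t$ times the mean of a probability measure bounded by $e^{2N^2}\G$. By Jensen's inequality applied to exponential moments, that mean has norm at most $2N$. So the mixture is an $N_1$-system for some $N_1=N^C\ge N^3$. Expectations below refer to it.

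Smoothing multiplies Hermite coefficients of degree $n$ by $(1-t^2)^{n/2}$. By estimating those of degree at most $N^C$ we obtain, in time $d^{N^C}$, polynomials $\hat q_\ell$ that approximate $q_\ell$ and its gradient in $L^2(\G)$ within $e^{-N^4}$. Let $\hat\sigma_\ell$ be $\nabla\hat q_\ell/\max(\hat q_\ell,e^{-N^2})$, projected onto the ball of radius $N_1$. Then $\E|\hat\sigma-\sigma|^4\le e^{-N}$.

\emph{A greedy list.} Fix $\zeta=N^{-C_2}$, with $C_2$ chosen below, and an order $1\le i\le k$. Estimate the quadratic form $Q(u)=\E(\nabla I(u)\cdot\hat\sigma)^2$ on symmetric tensors of order $i$ within $\zeta$ in operator norm, obtaining $\hat Q$. Starting from an empty list $(T_n)$, consider
\[
\hat Q(u)-\vartheta^{-2}\sum_n\sum_{c=1}^i|u\otimes_cT_n|^2 .
\]
While this form has an eigenvalue above $2\zeta$, append a corresponding unit eigenvector. Every listed tensor has $Q\ge\zeta$. Since $\hat Q\le N^C$ on unit tensors, any two listed tensors are $\vartheta N^C$-free of each other. By \eqref{eq:prod}, the inner product of the gradients of their Hermite polynomials has norm at most $\vartheta N^C$.

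Suppose the list has $m$ members, and let $\Gamma(w)$ be the Gram matrix of these gradients. Its top eigenvalue is at most $(\sum_n\Gamma_{nn}^2)^{1/2}+\sum_{n\ne n'}|\Gamma_{nn'}|$. Since $|\hat\sigma|\le N_1$, \eqref{eq:mom} gives
\[
m\zeta\le\sum_nQ(T_n)\le N^{C_3}(\sqrt m+m^2\vartheta).
\]
Choose $m_*=\lceil(3N^{C_3}/\zeta)^2\rceil$ and $\vartheta=m_*^{-2}$. Then the list stops before length $m_*$. Consequently there is $\eta_0=N^{-C}$ such that every unit symmetric $u$ of order $i$ that is $\eta_0$-free of the list satisfies $\E(\nabla I(u)\cdot\sigma)^2\le5\zeta$.

\emph{Conclusion.} Take $A$ from Lemma~\ref{lem:step}, and use Lemma~\ref{lem:chain} with parameters $A$ and $N_1$. Its constants do not depend on $h$. Choose $\zeta$ so that $5\zeta\le(N_1m)^{-2A}$ for every family size $m$ that it allows. Let the divisors be the $\theta$-factors of order at most $j$ of all the lists. Then $h=\Theta T$ is $2\theta N$-free of all listed tensors. Choose $\theta=N^{-C}$ so small that, by (ii), all members of the chains of $h$ are $\eta_0$-free of them.

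Lemma~\ref{lem:step} now applies to every family. Apply it successively along a chain with $\alpha=\Lambda^{-4}$, starting from $F_\ell=\ell\cdot P$. This is allowed because $\|DF\|\le C\|F\|$. The final polynomial is constant. It equals $(\ell\cdot T)[\W]$ up to a factor depending only on the orders. So, outside probability $C\Lambda^{-4}$, the condition $|\ell\cdot P(w')|\le2\lambda$ implies $|(\ell\cdot T)[\W]|\le\Lambda^C\lambda$ for all chains. Passing from the mixture to the true law at most doubles that probability. By (iii),
\[
|\ell\cdot h|^2\le\langle\ell\cdot h,\ell\cdot T\rangle\le1+\Lambda^C\lambda\,|\ell\cdot h|.
\]
Thus $|\ell\cdot h|\le\Lambda^C\lambda$, and \eqref{eq:round} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:label}}
Normalize $\|p\|=1$. Put $H=\Lambda^2$, and let $m_0=H^C$ be the bound in Lemma~\ref{lem:frame}. A \emph{term} is a product $a_iP_i$ with a declared degree $j_i$ such that $\deg P_i\le j_i$ and $\deg a_i\le k-j_i$. The algorithm stores $a_i$ and $j_i$ but not $P_i$.

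Let $Z_n=\{|p|\le2^{-n}\}$. For $n\le n_*=\lceil4k\Lambda\rceil$ we construct exact identities
\begin{equation}\label{eq:rep}
2^np=a^{(n)}\cdot P^{(n)},\qquad\|P_i^{(n)}\|\le1,\qquad|a^{(n)}|\le L\ \text{ on }Z_n,
\end{equation}
with at most $(k+1)(m_0+2)$ terms. Here $L$ is a power of $\Lambda$ chosen below. Pointwise bounds hold outside an exceptional set, to which each stage adds $\nu$-mass $O(\Lambda^{-3})$. For $n=0$ take $a=1$ and $P=p$.

To pass from $n$ to $n+1$, double the coefficients and put $Z=Z_{n+1}$. Call all terms \emph{open}. We convert them into \emph{closed} terms in stages $j=k,\dots,0$. Before stage $j$ the following hold.
\begin{enumerate}
\item[(O)] Open terms have declared degree at most $j$. Their number, $\|P\|$, and $|a|$ on $Z$ are at most some $N_j\ge\Lambda^4$, a fixed power of $L\Lambda$.
\item[(C)] There are at most $(k-j)(m_0+1)$ closed terms, each with $\|P_i\|\le1$. Their coefficient vector is bounded on $Z$ by a power of $\Lambda$ that \emph{does not depend on $L$}.
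\end{enumerate}
By (C), \eqref{eq:tail} and $|2^{n+1}p|\le1$, the sum of the open terms is bounded on $Z$ by some $\lambda$, again a power of $\Lambda$ independent of $L$. Write $N=N_j$. For $j\ge1$ the stage has four steps.

\emph{1. Divide.} Apply Proposition~\ref{prop:core} to the open terms. Only terms of declared degree $j$ contribute to $T$. Restrict $a$ and $T$ to those, and apply Lemma~\ref{lem:div}. The open sum becomes $a\cdot I(\Theta T)$ plus terms of declared degree below $j$. The new ones have known coefficients $a_i$ or $a_iI(U)$, and they stay open. On $Z$ we have $|a(w)\cdot\Theta T|\le\Lambda^C\lambda$.

\emph{2. Guess.} Let $\Gamma$ be the Gram matrix of the rows of $\Theta T$. Guess a matrix $\hat\Gamma$ with $\Gamma\prec\hat\Gamma\preceq\Gamma+N^{-2}\mathrm{Id}$. This takes $O(N^2\log N)$ bits. Put
\[
A=\hat\Gamma^{1/2}a,\qquad T'=\hat\Gamma^{-1/2}\Theta T .
\]
Then $a\cdot I(\Theta T)=A\cdot I(T')$. The polynomial $A$ is known, has degree at most $k-j$, and satisfies $|A|\le\Lambda^C\lambda+1$ on $Z$. The output-versus-input flattening of $T'$ has operator norm at most one.

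\emph{3. Compress.} We check below that $\|A\|\le e^H$. By Lemma~\ref{lem:frame}, write $A=\sum_lb_lI(v_l)+E$. Then $|b|\le2|A|+1$ on $Z$.

\emph{4. Divide again.} Take as divisors the $(1/N)$-factors of order at most $j$ of all output coordinates $v_{l,i}$. Let $\Theta'$ be the resulting map, with $\theta=1/N$, and divide $T'$. This produces further open terms of declared degree below $j$, with coefficients $A_i$ or $A_iI(U)$. What remains is
\[
A\cdot I(\Theta'T')=\sum_lb_l\,\big[I(v_l)\cdot I(\Theta'T')\big]+1\cdot\big[E\cdot I(\Theta'T')\big].
\]
Each bracket has norm at most $C$. For the last this follows from $\|E\|\le e^{-H}$. For the others use \eqref{eq:prod}. The term with no input contraction has tensor norm at most one, by the operator bound on $T'$. Every other term is a sum of at most $N$ contractions, each of norm at most $2/N$ by freeness. After rescaling by a constant, declare these $m_0+1$ or fewer terms closed. Their degree bounds hold because $\deg b_l+\operatorname{ord}v_l+j\le k$.

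This proves (C) for the next stage. Lemma~\ref{lem:div} and \eqref{eq:tail} give (O) with $N_{j-1}=N^C$.

At stage $0$ the open $P$ is a constant vector. Guess $\hat P$ within $e^{-H}$ of it. Close the two terms $(\hat P\cdot a)\cdot[1]$ and $1\cdot[(P-\hat P)\cdot a]$. Provided $\|a\|\le e^H$, the second bracket has norm at most one, so $|\hat P\cdot a|\le\lambda+\Lambda^C$ on $Z$.

All terms are now closed, and their coefficient vector is bounded on $Z$ by a power of $\Lambda$ independent of $L$. \emph{Choose $L$ to be that power.} This gives \eqref{eq:rep} for $n+1$ with the same $L$. Hence all $N_j$ are at most $\Lambda^C$, uniformly in $n$. Each stage multiplies one plus the Gaussian norm of the coefficients by at most $\Lambda^C$. There are $O(\Lambda)$ stages, so these norms stay below $\Lambda^{O(\Lambda)}\le e^H$, as required.

The algorithm makes its $\Lambda^C$ bits of guesses at random and halts if it exceeds its time budget. With probability at least $\exp(-\Lambda^C)$ all guesses and all calls to Proposition~\ref{prop:core} succeed. The exceptional set then has mass $O(\Lambda^{-2})$.

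Let $n(w)$ be the largest $n\le n_*$ with $|a^{(n)}(w)|\le L$. Let $\ell(w)=(n,\bar a)$, where $n=n(w)$ and $\bar a$ is $a^{(n)}(w)$ rounded to mesh $\Lambda^{-C}$. Put $p_\ell=\bar a\cdot P^{(n)}$. If $n=n_*$, then $|p(w)|\le\Lambda^C2^{-n_*}$ outside a tail event, and by \eqref{eq:cw} this has $\nu$-mass $O(e^{-\Lambda})$. Otherwise, off the exceptional set, $w\notin Z_{n+1}$ and so $|2^np(w)|>1/2$. By \eqref{eq:tail}, applied to all $P^{(n)}(w)$ and $P^{(n)}(w')-P^{(n)}(w)$,
\[
|2^np(w)-p_\ell(w')|\le1/4
\]
outside probability $O(\Lambda e^{-\Lambda})$, once $t$ and the mesh are small enough inverse powers of $\Lambda$. The signs then agree. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
We may enlarge $\Lambda$ by a constant factor. All validation estimates use fresh records, in numbers sufficient for a union bound over the run.

\emph{Weak learning.} Suppose $y\in\{\pm1\}$ and $w\sim\nu\le e^\Lambda\G$. Suppose $\E[yc(w)]\ge4s/\Lambda$ for a $\pm1$-valued function $c$ of $s$ PTFs. Run Theorem~\ref{thm:label} $s$ times, and let $\ell$ be the tuple of outputs. With probability at least $\exp(-\Lambda^C)$ there are $\pm1$-valued functions $c_\ell$ with $\E[yc_{\ell(w)}(w')]\ge2s/\Lambda$. For some value $\ell_0$, the function $\varphi(w)=\E_gc_{\ell_0}(w')$ therefore satisfies
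\[
\E[y\one\{\ell=\ell_0\}\varphi(w)]\ge\beta:=\exp(-\Lambda^C).
\]
The Hermite tail of $\varphi$ beyond degree $D$ has $L^1(\nu)$ norm at most $e^{\Lambda/2-t^2D/2}$, which is at most $\beta/2$ for $D=\Lambda^C$. All coefficients are at most one in absolute value. So some normalized Hermite basis polynomial $J$ of degree at most $D$ has
\[
|\E[y\one\{\ell=\ell_0\}J]|\ge\beta':=\tfrac12\beta(d+1)^{-D}.
\]
Clipping $J$ at $\pm2e^\Lambda/\beta'$ changes this by at most $\beta'/2$. Rescaling gives a function $h$ with $|h|\le1$ and $\E[yh]\ge d^{-\Lambda^C}$. Repetition, enumeration and validation find such an $h$ in time $d^{\Lambda^C}$, with further cost polylogarithmic in the inverse failure probability.

\emph{Two actions.} Let $\delta\in[-1,1]$ be observed with $w$, and put $y=\sgn\delta$, with $\sgn0=1$. Let $\rho(c)=\E[|\delta|\one\{c\ne y\}]$, and fix a function $c$ of $s$ PTFs. For a score $F$, put $\lambda=\min(1,e^{-yF})$, $\mu=\E|\delta|\lambda$, and $G(h)=\E[\delta\lambda h]$. Since $\phi'$ in \eqref{eq:loss} is $1$-Lipschitz,
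\[
\Psi(F+\eta h)\le\Psi(F)-\eta G(h)+\eta^2/2\qquad(|h|\le1).
\]
We have $\lambda\le1$, with equality on the mistakes of $\sgn F$. Hence
\[
G(-\sgn F)=2\rho(\sgn F)-\mu,\qquad G(c)\ge\mu-2\rho(c).
\]
Suppose $\rho(\sgn F)>(1+\gamma)\rho(c)+\varepsilon$. Either $G(-\sgn F)\ge\varepsilon$, or $\mu>2(1+\gamma)\rho(c)+\varepsilon$. In the second case, accept each record with probability $|\delta|\lambda$. The accepted contexts have law at most $(B/\varepsilon)\G$, and $c$ has correlation $G(c)/\mu\ge\gamma/2$ with $y$. So the weak learner applies.

In either case we find $h$ with $G(h)\ge\eta:=d^{-\Lambda^C}$, by validating $-\sgn F$ and the output of the weak learner, which is run with a time limit. Adding $\eta h$ to $F$ lowers $\Psi$ by at least $\eta^2/2$. Since $\Psi\ge0$ and $\Psi(0)\le1$, one of the first $2/\eta^2+2$ iterates has $\rho(\sgn F)\le(1+\gamma)\rho(c)+\varepsilon$. Validation selects an iterate that is as good up to another $\varepsilon$. Halve $\varepsilon$ to absorb this.

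\emph{Several actions.} We use expansion moves in the sense of \cite{BVZ}. Fix $\pi^*\in\Pi_{k,s}$ and a current policy $\pi$. For each action $x$ put $\delta_x=r_x-r_{\pi(w)}$. We sample $(w,\delta_x)$ by accepting the records whose pair is $\{x,\pi(w)\}$, or a fixed pair when $x=\pi(w)$. The acceptance probability does not depend on $(w,r)$.

Switching to $x$ on $\{c=1\}$ changes the regret by $\rho_x(c)-\rho_x(-1)$, where $\rho_x(-1)=\E(\delta_x)_+\le R(\pi)$. The gains from switching on the sets $\{\pi^*=x\}$ sum to $R(\pi)-R(\pi^*)$. If $R(\pi)>(1+\gamma)R(\pi^*)+\varepsilon$, one of these gains is therefore at least $(\gamma R(\pi)+\varepsilon)/(2K)$, and its rule $c$ has $\rho_x(c)\le R(\pi)$. The two-action algorithm with parameters $\gamma/(2K)$ and $\varepsilon/(4K)$ then gains at least $\varepsilon/(4K)$.

Run it for every $x$ and keep the best validated candidate, which gains at least $\varepsilon/(8K)$. Within $8K/\varepsilon+1$ rounds some policy has regret at most $(1+\gamma)R(\pi^*)+\varepsilon$. Validate all iterates to accuracy $\varepsilon/2$, choose $\pi^*$ within $\varepsilon$ of $\OPT$, and replace $\varepsilon$ by $\varepsilon/4$. \qed

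\subsection{Proof of Corollary~\ref{cor:unpaired}}
From a record with logged action $X$, form the doubly robust rewards \cite{DELL}
\[
\tilde r_x=\tilde f(x,w)+K\one\{X=x\}\,(r_x-\tilde f(x,w))\in[1-K,K].
\]
All $K$ coordinates are observed, and $\E\tilde r_{\pi(w)}=\E r_{\pi(w)}$ for every $\pi$. So the regret under $\tilde r$ is $R(\pi)+\Delta$, where $\Delta=\E\max_x\tilde r_x-\E\max_xr_x\le K\kappa$. Rescale $\tilde r$ to $[0,1]$ and apply Theorem~\ref{thm:main} with parameters $\gamma/K$ and $\varepsilon/(2K)$. This gives
\[
R(\hat\pi)+\Delta\le(1+\gamma/K)(\OPT+\Delta)+\varepsilon,
\]
which implies the claim. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}
\emph{The instances.} Let $\psi(z)=\frac14\int_1^5\cos(2\pi\omega z)\,d\omega$. It is even and decreasing on $[0,1/10]$. For $|z|\ge1/10$ we have $|\psi(z)|\le1/(4\pi|z|)<4/5$. Thus $\{\psi>4/5\}$ is an interval centered at zero. Also $\psi\ge9/10$ on $|z|\le1/100$. For the secret $v$, put
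\[
\Delta(w)=\tfrac14\big(\psi(d\,v\cdot w)-\tfrac45\big).
\]
With probability $1-o(1)$ we have $|v|\le d^2$, and then $\mu:=\E\Delta_+=\Omega(d^{-3})$.

Give each orthant an independent uniform value in $[0,1]$, and let $U(w)$ be the value of the orthant containing $w$. Define
\[
f(0,w)=\one\{U(w)\le\tfrac12\},\qquad f(1,w)=\one\{U(w)\le\tfrac12+\Delta(w)\}.
\]
For each $U$ the rewards are deterministic. Choosing action $1$ exactly when $\Delta>0$ is a threshold on $(v\cdot w)^2$ and has zero regret. As a function of $U$, the optimal expected reward has mean $\frac12+\mu$ and variance at most $2^{-d}$. Unless two contexts share an orthant, the records are distributed as independent records with Bernoulli rewards of mean $\frac12+x\Delta(w)$.

\emph{Simulation.} Given a sample $(a,b)$, draw $\xi$ uniformly from $[0,1)^d$ and $\omega$ uniformly from $[d,5d]$. Draw $Y\sim N(0,\omega^2I_d)$ conditioned on $Y\equiv(a+\xi)/q\pmod1$, one coordinate at a time, and put $w=Y/\omega$. Draw a uniform action $x$ and a Bernoulli reward of mean
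\[
\tfrac12+\tfrac x4\big(\cos(2\pi b/q)-\tfrac45\big).
\]
By Poisson summation, $N(0,\omega^2I_d)$ modulo one is within $e^{-d}$ of uniform in total variation. So, up to that error, $w$ is standard Gaussian and independent of $\omega$. If $b=a\cdot v+e$, then
\[
b/q\equiv\omega\,v\cdot w+(e-\xi\cdot v)/q\pmod1 .
\]
Averaging over $\omega$, the record is within $\mathrm{poly}(d)/q$ in total variation of one with mean reward $\frac12+x\Delta(w)$. Hence $2^{d^c/3}+d^8$ simulated records are jointly within $o(1)$ of records from the instance with random $U$. If instead $b$ is uniform, the two actions have mean rewards $0.5$ and $0.3$ at every context.

\emph{The test.} Run the algorithm in (a) on simulated records. Estimate its policy's expected reward by importance weighting on $d^8$ further records. Accept if the estimate exceeds $\frac12+d^{-7/2}$. For uniform samples we accept with probability $o(1)$. For Learning with Errors samples, the policy's reward is at least $\frac12+\mu-O(d^{-4})$ with probability $2/3-o(1)$, and we accept with probability $2/3-o(1)$. The total time is $\mathrm{poly}(d)2^{d^c/3}$, contradicting Assumption~\ref{as:lwe}.

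For (b), put $\varepsilon=d^{-4}/2$ and multiply all rewards by $\lambda=(\varepsilon/A)^{1/\eta}$. The zero pilot has $\kappa\le\lambda$. Run the supposed algorithm with accuracy $\lambda\varepsilon$. It takes time $\exp(\mathrm{polylog}\,d)$, and its regret on the original scale is at most $A\lambda^\eta+\varepsilon=d^{-4}$. This contradicts (a). \qed

\end{document}
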